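\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newcommand\Pl{\mathbb{P}l}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\HH{\mathcal{H}}
\newcommand\I{\mathcal{I}}
\newcommand\tx{\tilde x}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem*{deplemma}{Depoissonization Lemma}
\newtheorem{proposition}{Proposition}[section]

\title{Joint Law of Descents on Separated Intervals\\ for Plancherel Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, asymptotically in total variation, the dependence between the
descents of a Plancherel Young diagram on a fixed number of growing intervals in
the bulk, whose lengths and gaps are of the same order. All of this dependence is
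carried by a Gaussian field (Kerov's field on the global scale) whose height on
each interval is observed only modulo one. The mutual information converges to a
Gaussian term corrected by entropies of theta functions. For two intervals on a
scale $o(\sqrt n)$, and for the discrete sine process, we evaluate the limit in
terms of the elliptic nome of the cross-ratio. In these two cases we also show
that the conditional law of the number of descents in the gap is asymptotically
a discrete Gaussian.
\end{abstract}

\section{Introduction}
Let $\mathbb Y_n$ be the set of Young diagrams
$\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ with $n$ cells, equipped with the
\emph{Plancherel measure} $\Pl^{(n)}(\lambda)=(\dim\lambda)^2/n!$. For $x\in\Z$
put $c_x(\lambda)=1$ if $x=\lambda_i-i$ for some $i\ge1$, and $c_x(\lambda)=0$
otherwise. The sites with $c_x=1$ are the \emph{descents} of the boundary of the
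diagram rotated by $\pi/4$.

Near a point $a\sqrt n$, $|a|<2$, the descents converge to the \emph{discrete
sine process}, the determinantal process with kernel
$\sin(\phi(x-y))/(\pi(x-y))$, where $\phi=\arccos(a/2)$ \cite{BOO,Jo}. Windows of
bounded length become independent as they move apart \cite{BOO,Bu}. Growing
windows behave differently. Tolmachov \cite{To} showed that the number of descents
on a bulk interval of length $L\to\infty$ has variance $\sim\pi^{-2}\log L$,
whereas counts of other local patterns can have variance of order $L$. By Kerov's
theorem \cite{Ke1,IO}, smooth linear statistics have a Gaussian limit without
normalization, and in this limit disjoint intervals remain correlated.

These results concern particular statistics. Here we find the dependence between
the \emph{entire} configurations on several growing intervals.

Fix $k\ge2$ disjoint compact intervals $A_1,\dots,A_k$ of positive length,
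numbered from left to right, with union $E$. We consider three regimes, each with
a measure and a rescaled coordinate $\tx$.
\begin{itemize}
\item[(G)] \emph{Global}: $\Pl^{(n)}$, with $\tx=x/\sqrt n$ and $E\subset(-2,2)$.
\item[(M)] \emph{Mesoscopic}: $\Pl^{(n)}$, with $\tx=(x-x_n)/\ell_n$, where
$x_n/\sqrt n\to a\in(-2,2)$, $\ell_n\to\infty$ and $\ell_n=o(\sqrt n)$.
\item[(S)] \emph{Sine}: the sine process with $\phi\in(0,\pi)$, with
$\tx=x/\ell_n$ and $\ell_n\to\infty$.
\end{itemize}
Let $A_{i,n}$ be intervals of integers whose rescaled endpoints converge to those
of $A_i$, and let $E_n$ be their union. Let $P_n$ be the law of
$(c_x)_{x\in E_n}$, and let $Q_n$ be the product of its marginals on the
$A_{i,n}$. Put
$$
R_n=P_n/Q_n,\qquad \I_n=\int\log R_n\,dP_n .
$$
For $k=2$, $\I_n$ is Shannon's mutual information of the two configurations.

We now describe the limit. A \emph{test function} is a real smooth $f$ with
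compact support; in (G) we only require $f'$ to have compact support. Put
$$
S_n(f)=\sum_x f(\tx)(c_x-\rho_x),
$$
where $\rho_x$ is the poissonized mean of $c_x$ (Section \ref{poiss}), or
$\phi/\pi$ in (S). In (G), \emph{Kerov's field} is
\begin{equation}\label{kerov}
S(f)=\sum_{j\ge2}\sqrt j\,f_j\xi_j,\qquad f(2\cos t)=f_0+2\sum_{j\ge1}f_j\cos jt,
\end{equation}
with independent standard Gaussians $\xi_j$. In (M) and (S), $S$ is the centered
Gaussian field with
\begin{equation}\label{dir}
\Var S(f)=\frac1{4\pi^2}\int|s|\,|\hat f(s)|^2ds
=\frac1{2\pi}\iint_{\Im z>0}|\nabla f|^2 ,
\end{equation}
where $f$ is extended harmonically. One should think of $S(f)$ as $\int f'h$,
where $h$ is the fluctuation of the height of the boundary.

Choose smooth $g_i$, equal to $0$ to the left of $A_i$ and to $1$ to the right,
with $g_i'$ supported in the interior of $A_i$. Let $Y_i=(S(f))$, where $f$ runs
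over a countable $C^1$-dense set of test functions supported in the interior of
$A_i$. Put $Y=(Y_1,\dots,Y_k)$ and
$$
m=\big(S(g_i)\big)_{i\le k}\ \text{ in (G)},\qquad
m=\big(S(g_i-g_k)\big)_{i<k}\ \text{ in (M), (S)},\qquad Z=(Y,\ m\bmod1).
$$
Thus $Y$ records the increments of $h$ on the intervals, and $m$ records its
levels. Define $Z_n$ in the same way from $S_n$. Since the $g_i$ take integer
values outside $E_n$, \emph{$Z_n$ is a function of the descents in $E_n$}, although
the levels themselves are not. A \emph{cylinder function} is a bounded continuous
function of finitely many coordinates of $Z$.

For a positive definite $d\times d$ matrix $\Sigma$, the density of
$\mathcal N(0,\Sigma)$ modulo $\Z^d$ is $\vartheta_\Sigma$, where
$$
\vartheta_\Sigma(t)=\sum_{j\in\Z^d}e^{-2\pi^2\langle j,\Sigma j\rangle+2\pi i\langle j,t\rangle}.
\qquad\text{Put}\quad D(\Sigma)=\int_{[0,1]^d}\vartheta_\Sigma\log\vartheta_\Sigma .
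$$
We take $\Sigma=\Cov(m\mid Y)$ and, in (G), $\sigma_i^2=\Var(m_i\mid Y_i)$. These
are deterministic, and we shall see that they are nondegenerate. Let $P$ be the
law of $Z$. In (G) let $Q$ be the product of the laws of $(Y_i,\ m_i\bmod1)$. In
(M) and (S) let $Q$ be the product of the laws of the $Y_i$ and the uniform
measure for $m\bmod 1$. For measures, $\|\cdot\|$ is the total variation norm.

\begin{theorem}\label{main}
In each of the regimes (G), (M), (S) we have $P\ll Q$, and the following hold.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is a cylinder function $\Phi$ with
$$\limsup_{n\to\infty}\|P_n-\Phi(Z_n)\,Q_n\|\le\varepsilon .$$
\item[(b)] The law of $R_n$ under $P_n$ converges to the law of $dP/dQ$ under $P$.
\item[(c)] Let $\I_Y$ be the relative entropy of the Gaussian law of $Y$ with
respect to the product of the laws of the $Y_i$. Then
\begin{equation}\label{info}
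\lim_{n\to\infty}\I_n=\I_Y+D(\Sigma)-\sum_{i=1}^kD(\sigma_i^2)<\infty ,
\end{equation}
where the last sum is omitted in (M) and (S).
\end{itemize}
\end{theorem}

By (a), no statistic of the descents, however complicated, creates dependence
beyond that contained in $Z_n$. For two intervals on a small scale the answer is
explicit.

\begin{theorem}\label{two}
Let $k=2$ and $A_i=[a_i,b_i]$, in regime (M) or (S). Put
$$
\eta=\frac{(b_1-a_1)(b_2-a_2)}{(a_2-a_1)(b_2-b_1)},\qquad
\tau=\frac{\mathbf K(1-\eta)}{\mathbf K(\eta)},\qquad q=e^{-\pi\tau},
$$
where $\mathbf K(\eta)=\int_0^{\pi/2}(1-\eta\sin^2t)^{-1/2}dt$. Then
\begin{equation}\label{nome}
\lim_{n\to\infty}\I_n=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,
\frac{q^{2j}+2q^{j(j+1)}}{1-q^{2j}} .
\end{equation}
Moreover, let $N_n$ be the number of descents between $A_{1,n}$ and $A_{2,n}$.
There are real functions $\mu_n$ of $(c_x)_{x\in E_n}$ such that
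\begin{equation}\label{discr}
\E\sum_{j\in\Z}\left|\mathbb P\big(N_n=j\mid (c_x)_{x\in E_n}\big)
-\frac{e^{-\pi(j-\mu_n)^2/\tau}}{\sum_{l\in\Z}e^{-\pi(l-\mu_n)^2/\tau}}\right|\to0 .
\end{equation}
\end{theorem}

The limit \eqref{nome} does not depend on the density of descents. As $\eta\to0$
it is $\sim3\eta^2/256$, while $\I_Y\sim2\eta^2/256$. So one third of the
information shared by two distant intervals comes from the integrality of the
number of descents.

For an arc and its complement in a critical spin chain, a logarithmic law for the
Shannon mutual information was proposed by Alcaraz and Rajabpour \cite{AR}.
St\'ephan \cite{St} derived it for the free boson by field-theoretic arguments; the
compactness of the boson plays no role there at leading order. Mutual information
of measurements in continuum field theory is studied in \cite{KRV}. The picture of
the height as a circle-valued free field comes from physics, and discrete
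Gaussians are familiar from log-gases with several cuts \cite{BGG}. We have not
found Theorem \ref{main} or formula \eqref{nome} in the literature. Our results do
not cover touching intervals or the edge, and give no rate of convergence.

\paragraph{Plan of the proof and organization of the paper}
Section \ref{poiss} states the poissonized result, which is proved in Section
\ref{asym}. We regard a bounded function of the descents in $E_n$ as an operator
on a fixed fermionic Fock space and pass to a weak limit. The boson--fermion
correspondence and the Reeh--Schlieder argument show that the correlations of the
function with linear statistics determine its limiting mean under the product
measure. The reduction modulo one appears because an integer shift of the height
conjugates the kernel by signs. Section \ref{depoiss} contains the
depoissonization. The asymptotics of the Bessel kernel are proved in Section
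\ref{kernel}. Section \ref{appl} contains the proof of Theorem \ref{two} and an
application to local patterns.

\section{Poissonization}\label{poiss}
Put $\theta=\sqrt n$, and let $|\lambda|$ be Poisson with mean $\theta^2$. By
\cite{BOO,Jo}, the descents then form a determinantal process with the
\emph{Bessel kernel}
$$
K(x,y)=\sum_{s\ge1}J_{x+s}J_{y+s}=\theta\,\frac{J_xJ_{y+1}-J_{x+1}J_y}{x-y},
\qquad J_x=J_x(2\theta).
$$
In (S), $K$ denotes the sine kernel. In all cases $\rho_x=K(x,x)$, the operator
$K$ is an orthogonal projection of infinite rank and corank, and the matrix
$(x-y)K(x,y)$ has rank two.

A bar marks objects built from this determinantal measure: $\bar P_n$, $\bar Q_n$,
$\bar R_n$. In Sections \ref{poiss}--\ref{depoiss}, $\E$ without a subscript refers
to this measure or to the Gaussian field, and \emph{the sum \eqref{kerov} includes
the term $j=1$}. The laws $\bar P,\bar Q$ are defined from this field. They equal
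$P,Q$ in (M) and (S).

Since $|J_x|\le\theta^{|x|}/|x|!$, in (G) the sites with $|\tx|>3$ contribute
$o(1)$ in $L^1$ to $S_n(f)$, for any $f$ of polynomial growth. So such $f$ can be
replaced by compactly supported ones. This applies to the $g_i$, and to $f(t)=t$,
for which
\begin{equation}\label{size}
S_n(f)=(|\lambda|-n)/\sqrt n,\qquad S(f)=\xi_1 .
\end{equation}

Call a sequence $P_n'$ of laws of $(c_x)_{x\in E_n}$ \emph{regular with limit
$P'$} if for every $\varepsilon>0$ there is a cylinder function $\Psi$ with
$$
\|P'-\Psi\bar P\|\le\varepsilon,\qquad
\limsup_{n}\|P'_n-\Psi(Z_n)\bar P_n\|\le\varepsilon .
$$

\begin{proposition}\label{poissmain}
(i) Under $\bar P_n$, the law of $Z_n$ converges to $\bar P$. The sequence
$\bar Q_n$ is regular with limit $\bar Q$.

(ii) There are $C,c>0$ such that $\bar P_n(\bar R_n>t)\le Ct^{-c}$ for all $t\ge1$
and all large $n$.
\end{proposition}

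Theorem \ref{main} will follow from this through a general criterion.

\begin{proposition}\label{crit}
Suppose that $P_n$ and $Q_n$ are regular with limits $P$ and $Q$, and that
$P_n(R_n>t)\le Ct^{-c}$. Then the conclusions of Theorem \ref{main} hold. The same
is true with bars.
\end{proposition}
\begin{proof}
Regularity and the convergence of $Z_n$ give
$\|P_n-\Phi(Z_n)Q_n\|\to\|P-\Phi Q\|$ for every cylinder function $\Phi$. For
$0\le\Phi\le1$, the tail bound gives in the limit $P(\Phi)\le tQ(\Phi)+Ct^{-c}$.
Hence $P\ll Q$. Choosing $\Phi$ close to $R=dP/dQ$ in $L^1(Q)$ proves (a).

For this $\Phi$, $R_n$ is close to $\Phi(Z_n)$ in $L^1(Q_n)$. Therefore
$Q_n(R_n\psi(R_n))\to Q(R\psi(R))$ for every compactly supported Lipschitz $\psi$,
which is (b).

Since also $P_n(R_n<1/t)\le1/t$, the variables $\log R_n$ are uniformly integrable,
and $\I_n\to P(\log R)$. Given $Y$, the density of $m\bmod1$ under $P$ is
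$\vartheta_\Sigma(m-\E[m|Y])$. Under $Q$ it is
$\prod_i\vartheta_{\sigma_i^2}(m_i-\E[m_i|Y_i])$ in (G), and $1$ otherwise. The
chain rule for relative entropy gives \eqref{info}.
\end{proof}

In particular, Proposition \ref{poissmain} implies Theorem \ref{main} in regime
(S), and it implies $\bar P\ll\bar Q$ in all regimes.

\section{Asymptotics of the poissonized joint law}\label{asym}
\subsection{Asymptotics of the Bessel kernel}
The limit of the kernel is described by a Hilbert space $\HH$, a position operator
$X$, a projection $\Pi$ and a sign $\epsilon$.
\begin{itemize}
\item In (G), $\HH=L^2(-\pi,\pi)$, $X=2\cos t$, $\epsilon=\operatorname{sgn}t$,
and $\Pi$ projects onto the Hardy space, spanned by $e^{ijt}$, $j\ge0$.
\item In (M) and (S), $\HH=L^2(\R)\oplus L^2(\R)$, $X=t\oplus t$,
$\epsilon=1\oplus(-1)$, and $\Pi=\Pi_-\oplus\Pi_+$, where $\Pi_\pm$ project onto
positive and negative frequencies.
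\end{itemize}
The \emph{bulk} is $(-2,2)$ in the first case and $\R$ in the second. We postpone
the proof of the next statement to Section \ref{kernel}.

\begin{proposition}\label{model}
There are unitary maps $\ell^2(\Z)\to\HH$ that carry $K$ to $\Pi$, and
multiplication by $\tx$ to operators $X_n$, such that for every nonreal $z$:
\begin{itemize}
\item[(i)] $(z-X_n)^{-1}\to(z-X)^{-1}$ strongly;
\item[(ii)] the commutators $[(z-X_n)^{-1},\Pi]$ have rank at most two and converge
in norm.
\end{itemize}
\end{proposition}

We identify $\ell^2(\Z)$ with $\HH$ by these maps. Recall the
Helffer--Sj\"ostrand formula: for $f\in C_c^\infty(\R)$,
\begin{equation}\label{hs}
f(t)=\int(z-t)^{-1}d\kappa_f(z),
\end{equation}
where $\kappa_f$ has compact support and density $O(|\Im z|^3)$. The commutators
in (ii) have trace norm at most $4/|\Im z|$. By dominated convergence, for
$f\in C_c^\infty+\R$,
\begin{equation}\label{conv}
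f(X_n)\to f(X)\ \text{strongly},\qquad \|[f(X_n),\Pi]-[f(X),\Pi]\|_1\to0 .
\end{equation}
As $X$ has no eigenvalues, the projections $p_{i,n}$ onto $\ell^2(A_{i,n})$
converge strongly to $p_i=1_{A_i}(X)$. Put $p=\sum p_i$.

Convergence in trace norm is preserved under multiplication by strongly convergent
self-adjoint operators. If $f=1$ near $A_i$ and $f=0$ near $A_j$, then
$p_{i,n}\Pi p_{j,n}=p_{i,n}[f(X_n),\Pi]p_{j,n}$. Hence
\begin{equation}\label{off}
\|p_{i,n}\Pi p_{j,n}-p_i\Pi p_j\|_1\to0\qquad(i\ne j).
\end{equation}

\subsection{Fermions}
We use the following standard facts; see \cite{Ar,Ok} and \cite[Ch.~10]{PS}. The
Fock space of $(\HH,\Pi)$ carries operators $a(u),a^*(u)$ of norm $\|u\|$ that
satisfy the canonical anticommutation relations. Its vacuum $\Omega$ is killed by
$a^*(u)$ for $u\in\Pi\HH$, and by $a(u)$ for $u\perp\Pi\HH$. We identify $c_x$
with $a^*(\delta_x)a(\delta_x)$. A function $F$ of finitely many $c_x$ then becomes
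an even operator of norm $\max|F|$.

For an operator $M$, let $\omega_M$ be the functional that vanishes on monomials
with unequal numbers of $a$ and $a^*$ and satisfies
$$
\omega_M\big(a^*(u_r)\cdots a^*(u_1)a(v_1)\cdots a(v_r)\big)=\det\langle v_i,Mu_j\rangle .
$$
On functions of the $c_x$, this is the determinantal (possibly complex) measure
with kernel $M$. It is a state if $0\le M\le1$, and $\omega_\Pi$ is the vacuum
state. On the algebra generated by $\ell^2(E_n)$ it depends only on the
compression of $M$ to $\ell^2(E_n)$.

For $T=s\langle t,\cdot\rangle$ and any bounded $F$ put
$\Delta_TF=\{a^*(s),[a(t),F]\}$, where the braces denote the anticommutator. This
extends linearly to trace class $T$, with $\|\Delta_T\|\le4\|T\|_1$. On the
monomial above, $\Delta_T$ deletes a pair $u_j,v_i$ with coefficient
$(-1)^{i+j}\langle v_i,Tu_j\rangle$. Thus
$\frac d{ds}\omega_{M+sT}=\omega_{M+sT}\circ\Delta_T$ on such monomials, and
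\begin{equation}\label{pert}
\omega_{M+T}=\omega_M\circ e^{\Delta_T};\qquad
\omega_{M+T}=\omega_M\circ(1+\Delta_T)\ \text{ if $T$ has rank one.}
\end{equation}
In particular, for $0\le M\le1$ and a function $|F|\le1$,
\begin{equation}\label{tv}
|\omega_{M+T}(F)-\omega_M(F)|\le e^{4\|T\|_1}-1 .
\end{equation}

Finally, let $B:\Pi\HH\to(1-\Pi)\HH$ be Hilbert--Schmidt. Let $\Omega_B$ be the
decomposable vector corresponding to the graph of $B$, normalized by
$\langle\Omega,\Omega_B\rangle=1$. It depends continuously on $B$. Its state is
$\omega_M$, where $M$ is the orthogonal projection onto the graph.

\subsection{Tilted measures}
Let $f\in C_c^\infty$ be real. The subspace $e^{f(X_n)}\Pi\HH$ is the graph of
$$
B_n(f)=(1-\Pi)e^{f(X_n)}\Pi\,\big(\Pi e^{f(X_n)}\Pi\big)^{-1},
$$
the inverse being taken on $\Pi\HH$. Conjugation by $e^{S_n(f)}$ sends $a^*(u)$ to
$a^*(e^{f(X_n)}u)$ and $a(u)$ to $a(e^{-f(X_n)}u)$. Therefore
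\begin{equation}\label{coh}
e^{S_n(f)}\Omega\,/\,\E e^{S_n(f)}=\Omega_{B_n(f)} .
\end{equation}
Consequently the measure tilted by $e^{S_n(f)}$ is determinantal, and its kernel
$\Pi_{n,f}$ is the projection onto the graph of $B_n(f/2)$. Define $B(f)$ and
$\Pi_f$ in the same way from $X$. By \eqref{conv},
\begin{equation}\label{tilt}
\|B_n(f)-B(f)\|_1\to0,\qquad \|\Pi_{n,f}-\Pi_f\|_1\to0,
\end{equation}
and $\Pi_f-\Pi$ is of trace class.

In the limit we need a slightly larger class $\mathcal T$ of real functions. In
(G) put $\mathcal T=C^\infty[-2,2]$. In (M) and (S) let $\mathcal T$ consist of the
smooth functions on $\R\cup\{\infty\}$. If $f$ is such a function with
$f(\infty)=0$, its dyadic piece at scale $2^j$ is $2^{-j}$ times a dilate of a
function from a bounded set in $C_c^\infty$. Since $\Pi$ commutes with dilations,
the smooth truncations of $f$ converge uniformly, and their commutators with $\Pi$
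converge in trace norm. Thus $B(f)$, $\Pi_f$ and $S(f)$ extend to $\mathcal T$ by
continuity. They do not change when a constant is added to $f$.

For $f\in\mathcal T$ define
$$
\gamma_f(2\cos t)=\frac1\pi\sum_{j\ge1}f_j\sin jt\quad(0\le t\le\pi)\ \text{ in (G)},
\qquad \gamma_f=-\frac{Hf}{2\pi}\ \text{ in (M), (S)},
$$
where $H$ is the Hilbert transform, with multiplier $-i\operatorname{sgn}s$. Every
real smooth $\gamma$ with compact support in the bulk equals $\gamma_f$ for some
$f\in\mathcal T$. By \eqref{kerov} and \eqref{dir},
$\Cov(S(g),S(f))=\int g'\gamma_f$. Write $F^\gamma$ for the composition of a
function $F$ of the field with the height shift $S(g)\mapsto S(g)+\int g'\gamma$.
The Cameron--Martin formula reads
\begin{equation}\label{cm}
\E F^{\gamma_f}=\E[Fe^{S(f)}]\,/\,\E e^{S(f)} .
\end{equation}

The exponential of $f(X)/2+i\pi\epsilon\gamma_f(X)$ and its inverse are bounded
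analytic multipliers of $\Pi\HH$. Hence
\begin{equation}\label{gauge}
\Pi_f=u_f\Pi u_f^*,\qquad u_f=e^{-i\pi\epsilon\gamma_f(X)} .
\end{equation}
This gives a short proof of the known central limit theorem (compare \cite{BD}).
Since $u_{sf}$ commutes with $f(X)$,
$$
\frac{d^2}{ds^2}\log\E e^{sS_n(f)}=\tfrac12\|[f(X_n),\Pi_{n,sf}]\|_2^2
\longrightarrow\tfrac12\|[f(X),\Pi]\|_2^2=\Var S(f),
$$
boundedly on compact sets of $s$. So $S_n\to S$ in finite-dimensional
distributions, with convergence of exponential moments for $f\in C_c^\infty$. In
particular $Z_n\to Z$ in law.

\subsection{Arbitrary functions of the descents}
Let $F_n$ be uniformly bounded functions of the descents. We call a bounded
function $F$ of the Gaussian field their \emph{shadow} if
$$
\E[F_ne^{iS_n(f)}]\to\E[Fe^{iS(f)}]\qquad\text{for all test functions }f .
$$
It suffices to check this on a countable set of $f$ that is dense in the variance
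norm. The convergence then extends to bounded, almost everywhere continuous
functions of finitely many $S_n(f)$, and to $e^{S_n(f)}$ for $f\in C_c^\infty$.
Every such sequence has a subsequence with a shadow: take a joint limit in law of
$F_n$ and countably many $S_n(f)$, and condition the first coordinate on the others.

\begin{proposition}\label{meas}
If $F_n$ depends only on the descents in $E_n$, then its shadow $F$ is a function
of $Z$. This holds also for $k=1$. The matrix $\Sigma$ is nondegenerate.
\end{proposition}
\begin{proof}
Assume $|F_n|\le1$. Let $\gamma$ be smooth, compactly supported in the bulk, and
equal to an integer $n_i$ on each $A_i$. Put $W_n=\sum(-1)^{n_i}p_{i,n}$ and
$W=\sum(-1)^{n_i}p_i$. Conjugation by $W_n$ does not change a determinantal
measure on $E_n$. Apply \eqref{tv} to the compression of $\Pi_{n,f}$ and to
$W_n\Pi_{n,g}W_n$. Passing to the limit by \eqref{off}, \eqref{tilt} and
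\eqref{cm}, we get
$$
|\E F^{\gamma_f}-\E F^{\gamma_g}|\le\exp\big(4\|p\Pi_fp-W\Pi_gW\|_1\big)-1 .
$$
This holds for $f,g\in C_c^\infty$, and so by continuity for $f,g\in\mathcal T$.

Choose $g$ with $\gamma_g=\gamma_f+\gamma$. Since
$e^{-i\pi\epsilon n_i}=(-1)^{n_i}$ for both signs $\epsilon$, we have
$Wu_g=pu_f$. By \eqref{gauge}, the right side above vanishes. Thus
$\E[(F^\gamma-F)e^{S(f)}]=0$ for all $f$, that is,
\begin{equation}\label{inv}
F^\gamma=F\quad\text{almost surely.}
\end{equation}

First use \eqref{inv} for all $\gamma$ supported off $E$. These form a linear space
of Cameron--Martin shifts. So $F$ is measurable with respect to the Gaussian
variables that they fix. These are the $S(g)$, with $g$ in the completion for the
variance norm (an $H^{1/2}$ norm), such that $g'=0$ in the bulk off $E$. On $\R$,
finiteness of the norm forces such a $g$ to take the same value near $\pm\infty$.
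Contracting $g$ slightly towards the centre of each $A_i$ and mollifying, we
approximate it, modulo constants, by test functions whose derivatives are supported
in the interior of $E$. Hence $F$ is a function of $(Y,m)$.

A shift that is constant on each $A_i$ fixes $Y$, and it can translate $m$ by any
prescribed vector. So $\Sigma$ is nondegenerate, and by \eqref{inv} the function
$F$ is periodic in $m$.
\end{proof}

\begin{proposition}\label{null}
If $F_n$ depends only on the descents in $E_n$ and has shadow $0$, then
$\bar Q_n(F_n)\to0$.
\end{proposition}
\begin{proof}
Passing to a subsequence, we may assume that the operators $F_n$ converge weakly to
a bounded operator $\mathbf F$. Let a circle act by scalars on $\HH$ in (G), and let
a two-dimensional torus act by scalars on the two summands in (M) and (S). This
group acts on the Fock space and fixes $\Omega$. Call its invariant vectors
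\emph{neutral}, and let $\mathbf F^\circ$ be the average of the conjugates of
$\mathbf F$.

\emph{Step 1: $\mathbf F^\circ\Omega=0$.} By \eqref{coh} and \eqref{tilt},
$$
\langle\Omega_{B(f)},\mathbf F\Omega\rangle=\lim\E[F_ne^{S_n(f)}]/\E e^{S_n(f)}=0
$$
for $f\in C_c^\infty$, and hence for $f\in\mathcal T$. As $\mathbf F^\circ\Omega$
is the neutral component of $\mathbf F\Omega$, it suffices to show that the
$\Omega_{B(f)}$ span a dense subspace of the neutral vectors. This is the
boson--fermion correspondence \cite{Ok,PS}, which we recall.

In (G) the neutral vectors have an orthonormal basis indexed by partitions. For a
polynomial $f$ we have $e^{f(X)}\Pi\HH=\exp(\sum_{j\ge1}f_je^{-ijt})\Pi\HH$. By the
Jacobi--Trudi identity, the coordinates of $\Omega_{B(f)}$ are the Schur functions
$s_\mu(f)$ with power sums $jf_j$. Suppose that $\sum v_\mu s_\mu(f)=0$ for all
such $f$, with $v\in\ell^2$. Replacing $f_j$ by $r^jf_j$, $|r|\le1$, separates the
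degrees, and linear independence of Schur functions gives $v=0$.

In (M) and (S) the Cayley transform turns each line into a circle, and $\mathcal T$
contains all real trigonometric polynomials. The coefficients $f_j$, $j\ge1$, are
now arbitrary complex numbers, and the coordinates are $s_\mu(f)s_\nu(\bar f)$.
These polynomials are again linearly independent, and the same argument applies.

\emph{Step 2: $\mathbf F^\circ=0$.} Let $u\in(1-p)\HH$. The even operator $F_n$
commutes with $a(u_n)$ and $a^*(u_n)$, where $u_n=(1-\sum p_{i,n})u\to u$. So
$\mathbf F$ commutes with the algebra $\mathcal A$ generated by all these
$a(u),a^*(u)$. So does $\mathbf F^\circ$, because $(1-p)\HH$ is invariant under the
group. By Step 1, $\mathbf F^\circ$ vanishes on $\mathcal A\Omega$.

It remains to see that $\mathcal A\Omega$ is dense (the Reeh--Schlieder property).
A nonzero Hardy function cannot vanish on an arc. Hence the vectors $\Pi u$ are
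dense in $\Pi\HH$, and the vectors $(1-\Pi)u$ are dense in $(1-\Pi)\HH$. Suppose
that the closure of $\mathcal A\Omega$ contains all vectors with at most $r$
particles and holes. The operators $a^*(u)$ and $a(u)$ differ from the creation
operators $a^*((1-\Pi)u)$ and $a(\Pi u)$ by operators that lower this number. So
the closure contains all vectors with at most $r+1$ particles and holes, and we
conclude by induction.

\emph{Step 3.} The measure $\bar Q_n$ is determinantal, with block diagonal kernel
the compression of $\Pi+T_n$, where
$$
T_n=-\sum_{i\ne j}p_{i,n}\Pi p_{j,n}.
$$
By \eqref{off}, $T_n$ converges in trace norm to an operator $T$, which commutes
with the group. The functional
$\mathbf G\mapsto\langle\Omega,e^{\Delta_T}(\mathbf G)\Omega\rangle$ is therefore
invariant. It is a norm limit of finite sums of matrix elements, so it is weakly
continuous on bounded sets. By \eqref{pert},
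$$
\bar Q_n(F_n)=\langle\Omega,e^{\Delta_{T_n}}(F_n)\Omega\rangle\to
\langle\Omega,e^{\Delta_T}(\mathbf F)\Omega\rangle
=\langle\Omega,e^{\Delta_T}(\mathbf F^\circ)\Omega\rangle=0 .
$$
\end{proof}

\subsection{Proof of Proposition \ref{poissmain}}
\paragraph{The law of $Z_n$ under $\bar Q_n$.}
We claim that it converges to $\bar Q$. In (G) this is clear, because each pair
$(Y_i,\ m_i\bmod1)$ is read from one interval.

In (M) and (S) put $\zeta_{i,n}=\exp(2\pi i\sum_{x\in A_{i,n}}g_i(\tx)c_x)$.
Multiply these by deterministic phases so that
$\zeta_{i,n}=\zeta_{k,n}e^{2\pi iS_n(g_i-g_k)}$. Fix an integer $j\ne0$, and let
$G_i$ be shadows of $\zeta_{i,n}^j$ along a common subsequence. By Proposition
\ref{meas} for one interval, $G_i$ is a function of $Y_i$. For $i<k$ we have
$G_i=G_ke^{2\pi ijm_i}$, so $|G_i|=|G_k|$. Conditioning the same identity on $Y$
gives $|G_i|=|G_k|e^{-2\pi^2j^2\Sigma_{ii}}$. Hence all $G_i$ vanish. So each
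$\zeta_{i,n}$ is asymptotically uniform and independent of $Y_i$, which proves the
claim.

\paragraph{Regularity.}
Let $F_n$ be functions of the descents in $E_n$ with $|F_n|\le1$, and let $F(Z)$,
$|F|\le1$, be any Borel version of their shadow. Choose cylinder functions
$|\Phi_j|\le1$ converging to $F$ in $L^1(\bar P+\bar Q)$. If $j(n)\to\infty$ slowly
enough, then $\Phi_{j(n)}(Z_n)$ has shadow $F$, and its $\bar Q_n$-mean tends to
$\bar Q(F)$. Proposition \ref{null}, applied to $F_n-\Phi_{j(n)}(Z_n)$, gives
\begin{equation}\label{test}
\bar Q_n(F_n)\to\bar Q(F).
\end{equation}
Taking $F_n=0$, and for $F$ the indicator of a $\bar P$-null set, shows that
$\bar Q\ll\bar P$.

Now let $\Psi$ be a cylinder function, and let $F_n$ be the sign of
$\bar Q_n-\Psi(Z_n)\bar P_n$. Along any subsequence with a shadow $F$,
$$
\|\bar Q_n-\Psi(Z_n)\bar P_n\|\to\bar Q(F)-\bar P(\Psi F)\le\|\bar Q-\Psi\bar P\| .
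$$
The right side can be made arbitrarily small. This proves (i). The same argument
proves regularity of any sequence of laws that satisfies the analogue of
\eqref{test} with a limit absolutely continuous with respect to $\bar P$.

\paragraph{The tail bound.}
Let $M=p_{i,n}\Pi p_{j,n}$ with $i\ne j$, and let $y$ be multiplication by $x$ minus
the centre of $A_{i,n}$. Since $yM-My$ has rank at most two, $M-y^rMy^{-r}$ has
rank at most $2r$. Also $\|y^rMy^{-r}\|\le\beta^r$, with $\beta<1$ independent of
large $n$. So the singular values of $M$ decay geometrically; this is the
displacement rank argument of \cite{BT}.

Truncating singular value decompositions, write $-T_n=T'+T''$ with
$\|T''\|_1\le C\beta^r$. Here $T'$ is a sum of at most $2k^2r$ operators
$s\langle t,\cdot\rangle$, where each of $s,t$ has norm at most one and is supported
in a single interval. Let $P'$ be the complex measure $\omega_{\Pi-T''}$ on
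configurations in $E_n$. By \eqref{tv}, $\|\bar P_n-P'\|\le C\beta^r$.

We have $\Pi-T''=(\Pi+T_n)+T'$. By the rank one case of \eqref{pert}, $P'(F)$ is a
sum of at most $N=5^{2k^2r}$ terms $\pm\omega_{\Pi+T_n}(UFV)$, where $U,V$ are
monomials in the $a^*(s)$ and $a(t)$. On $E_n$, the state $\omega_{\Pi+T_n}$ is a
product over the intervals. So each term is a product
$\mu_1\otimes\dots\otimes\mu_k$ of complex measures of norm at most one. Let $\nu_i$
be the sum of the $|\mu_i|$ over all terms. Then $\|\nu_i\|\le N$ and
$|P'|\le\nu_1\otimes\dots\otimes\nu_k$.

The set where some $\nu_i$ exceeds $Ne^r$ times the $i$-th marginal of $\bar P_n$ has
$\bar P_n$-probability at most $ke^{-r}$. Off this set, $|P'|\le(Ne^r)^k\bar Q_n$.
Since $\bar Q_n(\bar R_n>t)\le1/t$,
$$
\bar P_n(\bar R_n>t)\le C\beta^r+ke^{-r}+(Ne^r)^k/t .
$$
Taking for $r$ the integer part of a small multiple of $\log t$ proves (ii). \qed

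\section{Depoissonization}\label{depoiss}
We need a depoissonization that is uniform over all bounded functions of the
descents in the bulk. Write $\E_l$ for expectation under $\Pl^{(l)}$.

\begin{deplemma}
Fix $\delta>0$. Let $|F|\le1$ depend only on the $c_x$ with
$|x|\le(2-\delta)\sqrt n$. Then $|\E_{l+1}F-\E_lF|\le C_\delta/\sqrt n$ whenever
$|l-n|\le\sqrt n$.
\end{deplemma}
\begin{proof}
Let $\lambda\in\mathbb Y_l$ and $\Lambda\in\mathbb Y_{l+1}$ be consecutive states of
the Plancherel growth process, and let $j$ be the content of the added cell. Only
$c_{j-1}$ and $c_j$ change. Take a smooth nonzero $g\ge0$ supported in
$(2-\delta/2,2)$. Let $U(\lambda)$ and $V(\Lambda)$ be the conditional expectations
of $g(j/\sqrt n)$ given $\lambda$ and given $\Lambda$. By the semicircle law for the
transition measure \cite{Ke2}, their common mean $\bar g$ is bounded away from zero.
Since $F(\lambda)=F(\Lambda)$ whenever $g(j/\sqrt n)\ne0$, we have
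$\E_l[FU]=\E_{l+1}[FV]$. Therefore
$$
\bar g\,|\E_{l+1}F-\E_lF|\le\sqrt{\Var U}+\sqrt{\Var V}.
$$
It remains to show that both variances are $O(1/n)$.

Let $G_\lambda$ be the Cauchy transform of the transition measure. By Kerov's
formulas \cite{Ke2,Ke3}, $z-1/G_\lambda(z)$ is $|\lambda|$ times the Cauchy transform
of the cotransition measure, and adding a cell of content $j$ multiplies
$G_\lambda(z)$ by $(z-j)^2/((z-j)^2-1)$. Put
$\hat G(z)=\sqrt n\,G_\lambda(\sqrt n z)$. For bounded $z$, both $\hat G$ and
$1/\hat G$ are $O(1/|\Im z|)$. Adding a cell therefore changes each of them by
$O(n^{-1}|\Im z|^{-3})$. By \eqref{hs}, moving one cell changes $U$ and $V$ by
$O(1/n)$.

The down-up chain on $\mathbb Y_l$ moves one cell and is reversible for
$\Pl^{(l)}$. Its eigenfunctions are the normalized characters, with eigenvalues
$\mathrm{fix}(\sigma)/l$, so its spectral gap is $2/l$ \cite{Fu1}. The Poincar\'e
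inequality for this chain, which is also used in \cite{Fu2}, bounds the variances by
$O(l\cdot n^{-2})=O(1/n)$.
\end{proof}

Averaging over $l$, we get for such $F$ and $0<\varepsilon\le1$
\begin{equation}\label{avg}
\big|\E_nF-\E\big[F\bigm|\,||\lambda|-n|\le\varepsilon\sqrt n\,\big]\big|\le C\varepsilon .
\end{equation}
We now check the hypotheses of Proposition \ref{crit}.

\paragraph{The tail bound.}
The event in \eqref{avg} has probability at least $c\varepsilon$. So
$P_n(B)\le C\varepsilon+C\bar P_n(B)/\varepsilon$ for every set $B$, and therefore
$P_n(B)\le C\bar P_n(B)^{1/2}$. Denoting marginals by an index $i$, write
$$
R_n=\frac{P_n}{\bar P_n}\cdot\bar R_n\cdot\prod_i\frac{\bar P_{i,n}}{P_{i,n}} .
$$
The first two factors have polynomially decaying tails under $\bar P_n$, hence under
$P_n$. Each remaining factor has $P_n$-mean at most one. Thus
$P_n(R_n>t)\le Ct^{-c}$.

\paragraph{Regime (G).}
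Let $F_n$ be functions of the descents in $E_n$ with shadow $F$. By \eqref{size}, the
conditional expectation in \eqref{avg} tends to $\E[F\mid|\xi_1|\le\varepsilon]$. A
nonzero shift $\gamma\ge0$ supported off $E$ changes $\xi_1$ and fixes $(Y,m)$. So
the law of $\xi_1$ given $(Y,m)$ is a nondegenerate Gaussian. Hence the density of
the law of $(Y,m)$ given $|\xi_1|\le\varepsilon$, with respect to its unconditioned
law, converges boundedly to a positive function as $\varepsilon\to0$.

The limiting law is the one for Kerov's field, which is thus equivalent to the
unconditioned law. In particular $P$ is equivalent to $\bar P$, and $\Sigma$ is
nondegenerate for Kerov's field as well. We also obtain $P_n(F_n)\to P(F)$. By the
argument following \eqref{test}, $P_n$ is regular with limit $P$.

The same applies to each interval separately. So $Q_n$ is approximated in total
variation by $\Psi_1\cdots\Psi_k\bar Q_n$, and $Q$ by $\Psi_1\cdots\Psi_k\bar Q$, with
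the same cylinder functions $\Psi_i$. By Proposition \ref{poissmain}, $Q_n$ is regular
with limit $Q$.

\paragraph{Regime (M).}
Let $|F_n|\le1$ depend on the descents within distance $o(\sqrt n)$ of $x_n$. Along a
subsequence, let $F$ be its shadow in the \emph{global} scaling. Apply \eqref{inv} to
arbitrarily short intervals around $a$. It shows that $F$ is invariant under all
smooth shifts supported in the bulk away from $a$. An $H^{1/2}$ function that is
constant on each side of $a$ is constant, so these shifts fix no nonzero Gaussian
variable. Hence $F$ is constant, and \eqref{avg} gives
\begin{equation}\label{meso}
\E_nF_n-\E F_n\to0 .
\end{equation}
Thus $\|P_n-\bar P_n\|\to0$ and $\|Q_n-\bar Q_n\|\to0$, and both sequences are regular.
Theorem \ref{main} follows. \qed

\section{Proof of the asymptotics of the Bessel kernel}\label{kernel}
Here we prove Proposition \ref{model}. Put $r_z(t)=(z-t)^{-1}$. Then
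\begin{equation}\label{comm}
[r_z(\tx),K](x,y)=r_z(\tx)\,(\tx-\tilde y)K(x,y)\,r_z(\tilde y).
\end{equation}

\subsection{The global regime}
The functions $e_s(x)=J_{x+s}$, $s\in\Z$, form an orthonormal basis of $\ell^2(\Z)$,
and $K$ projects onto those with $s\ge1$. Send $e_s$ to $e^{i(s-1)t}/\sqrt{2\pi}$.
The Bessel recurrence gives
$$
X_ne_s=e_{s-1}+e_{s+1}-(s/\theta)e_s .
$$
So $X_n\to X$ on trigonometric polynomials. Since $X$ is bounded, (i) follows. The
middle factor in \eqref{comm} is the operator
$e_0\langle e_1,\cdot\rangle-e_1\langle e_0,\cdot\rangle$, which does not depend on
$n$. This gives (ii).

\subsection{The mesoscopic and sine regimes}
In (S) put $w(x)=e^{i\phi x}$. In (M) put $\phi=\arccos(a/2)$ and
$$
w(x)=\sqrt{\pi\theta/\sin\phi}\,\big(J_{x+1}-e^{-i\phi}J_x\big).
$$
In both cases we have the exact formula
\begin{equation}\label{wave}
K(x,y)=\frac{w(x)\overline{w(y)}-\overline{w(x)}w(y)}{2\pi i(x-y)},\qquad x\ne y .
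\end{equation}
Write $x=2\theta\cos\phi_x$. The Debye asymptotics \cite[\S8.4]{Wa} state that,
uniformly for $\phi_x$ in compact subsets of $(0,\pi)$,
$$
J_x=(\pi\theta\sin\phi_x)^{-1/2}(\cos\alpha_x+o(1)),\qquad
\alpha_x=x\phi_x-2\theta\sin\phi_x+\pi/4 .
$$
Note that $d\alpha_x/dx=\phi_x$. Hence, uniformly for bounded $\tx$,
\begin{equation}\label{local}
|w(x)|\to1,\qquad w(x+1)/w(x)\to e^{i\phi},\qquad K(x,x)\to\phi/\pi ,
\end{equation}
the last limit being the local density \cite{BOO}.

For $u=(u_1,u_2)\in\HH$ with smooth compactly supported components, put
$$
V_nu(x)=\ell_n^{-1/2}\big(u_1(\tx)w(x)+u_2(\tx)\overline{w(x)}\big).
$$
By \eqref{local}, the two summands are approximate eigenvectors of the shift, with
distinct eigenvalues $e^{\pm i\phi}$. So
$\langle V_nu',V_nu\rangle\to\langle u',u\rangle$.

Let $\mathsf H$ be the discrete Hilbert transform, with kernel $1/(\pi(x-y))$ off the
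diagonal. It is bounded, with multiplier $-i(1-s/\pi)$ for $0<s<2\pi$. By
\eqref{wave}, the off-diagonal part of $K$ is
$(w\mathsf H\bar w-\bar w\mathsf Hw)/2i$. Up to errors $o(\ell_n^{1/2})$ in $\ell^2$,
$$
\mathsf H\big(u_1(\tx)|w|^2\big)=(Hu_1)(\tx),\qquad
\mathsf H\big(u_1(\tx)w^2\big)=-i(1-2\phi/\pi)\,u_1(\tx)w^2 .
$$
The second relation holds because the multiplier is continuous at $2\phi$. Thus, on
bounded sets of $\tx$ and with the same error, $K$ sends $u_1w$ to
$$
\Big(\frac\phi\pi u_1+\frac1{2i}Hu_1+\frac12\Big(1-\frac{2\phi}\pi\Big)u_1\Big)w=(\Pi_-u_1)\,w .
$$
Complex conjugation treats the second summand. We conclude that
$\langle V_nu',KV_nu\rangle\to\langle u',\Pi u\rangle$.

We now correct $V_n$ to a unitary map. Choose an orthonormal basis $(b_j)$ of $\HH$
consisting of eigenvectors of $\Pi$. Approximate each $b_j$ by smooth compactly
supported vectors, slowly in $n$, and apply $V_n$. The resulting vectors are
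asymptotically orthonormal, and each lies within $o(1)$ of the corresponding
eigenspace of $K$. Project a slowly growing number of them onto these eigenspaces,
orthonormalize, and complete to bases of the two infinite-dimensional eigenspaces.
This gives unitary maps $U_n:\HH\to\ell^2(\Z)$ with $U_n\Pi=KU_n$ and
$\|U_nu-V_nu\|\to0$. We use their inverses. Since $r_z(\tx)V_nu=V_n(r_z(X)u)$, (i)
holds.

By \eqref{comm} and \eqref{wave}, the commutator in (ii) is a sum of two rank one
operators, built from the vectors $\ell_n^{-1/2}r_z(\tx)w$,
$\ell_n^{-1/2}r_z(\tx)\bar w$ and their conjugates. Their smooth truncations to
$|\tx|\le L$ converge in $\HH$, so we only need to bound the tails. In (M), $w$ is
bounded within distance $c\theta$ of $x_n$, and $\sum_x|w(x)|^2\le C\theta$. Hence
$$
\ell_n^{-1}\sum_{|\tx|>L}\frac{|w(x)|^2}{\tx^2}\le\frac CL+\frac{C\ell_n}{\theta}.
$$
In (S) the second term is absent. Since $\ell_n=o(\theta)$ in (M), (ii) follows. \qed

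\section{Two intervals and local patterns}\label{appl}
\subsection{Proof of Theorem \ref{two}}
The Schwarz--Christoffel map sends the upper half-plane onto the rectangle
$0<s<\tau$, $0<t<1$, with $A_1$ and $A_2$ going to the vertical sides. The Dirichlet
integral \eqref{dir} is conformally invariant. The closed spans of $Y_1$ and $Y_2$
correspond to harmonic functions of finite energy that vanish on the other three
sides. They have the orthogonal bases
$$
\sin(j\pi t)\sinh(j\pi(\tau-s))\qquad\text{and}\qquad\sin(j\pi t)\sinh(j\pi s),\qquad j\ge1 .
$$
Functions with different $j$ are orthogonal. By Green's formula, the two functions
with the same $j$ have correlation $-1/\cosh(j\pi\tau)$. Therefore
$$
\I_Y=-\frac12\sum_{j\ge1}\log\Big(1-\frac1{\cosh^2(j\pi\tau)}\Big)
=\sum_{j\ge1}\log\frac{1+q^{2j}}{1-q^{2j}} .
$$

The function $g_1-g_2$ equals $1$ on one horizontal side and $0$ on the other.
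Conditioning on $Y$ minimizes its energy over the values on the vertical sides. The
minimizer is linear in $t$ and has energy $\tau$. So $\Sigma=\tau/(2\pi)$, and
$\vartheta_\Sigma(t)=\sum_{j\in\Z}q^{j^2}e^{2\pi ijt}$. The Jacobi triple product gives
$$
\log\vartheta_\Sigma(t)=\sum_{j\ge1}\log(1-q^{2j})
+\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\frac{2q^j\cos2\pi jt}{1-q^{2j}} .
$$
Integrating against $\vartheta_\Sigma$, we get
$$
\I_Y+D(\Sigma)=\sum_{j\ge1}\log(1+q^{2j})
+\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\frac{2q^{j(j+1)}}{1-q^{2j}} .
$$
Expanding the logarithms gives \eqref{nome}. The asymptotics stated in the
introduction follow from $q\sim\eta/16$.

We turn to \eqref{discr}. By \eqref{meso}, applied to the convex hull of $E_n$, we may
work with the determinantal measure. The variable $m_n=S_n(g_1-g_2)$ equals $N_n$ plus
a function of the descents in $E_n$. Let $\nu_{m,e}$ be the probability measure on
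$m+\Z$ with weights proportional to $e^{-\pi(y-e)^2/\tau}$. The conditional law of $m$
given $Z$ is $\nu_{m,e}$ with $e=\E[m|Y]$.

Let $f$ be a test function supported in the interior of $E$, and let $\psi$ be bounded
and continuous. Test against arbitrary bounded functions of the descents in $E_n$.
Their shadows are functions of $Z$ by Proposition \ref{meas}, so
$$
\limsup_n\E\Big|\E[\psi(m_n)\mid(c_x)_{x\in E_n}]-\nu_{m_n,S_n(f)}(\psi)\Big|
\le\E\big|\nu_{m,e}(\psi)-\nu_{m,S(f)}(\psi)\big| .
$$
Sum this over a locally finite partition of unity whose supports are shorter than one.
The tails of the sum are uniformly small by tightness. On each side the two measures
live on the same coset of $\Z$, so the sums are expected total variation distances.
The right side tends to zero as $S(f)\to e$ in $L^2$. A diagonal choice of $f$ gives
\eqref{discr}. \qed

\subsection{General local patterns}
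Counts of local patterns can fluctuate much more than linear statistics. On the global
scale, these large fluctuations carry none of the dependence between intervals.

\begin{proposition}\label{patterns}
In regime (G), let $|F_n|\le1$ be real functions of the descents in $A_{1,n}$. Assume
that changing one $c_x$ changes $F_n$ by at most $\delta_n$, where $\delta_n\to0$. Then
$\Cov_{\Pl^{(n)}}(F_n,G)\to0$, uniformly over all functions $|G|\le1$ of the descents in
$A_{2,n}\cup\dots\cup A_{k,n}$.
\end{proposition}

For example, one may take $F_n=\psi(n^{-1/4}(C_n-\E_nC_n))$. Here $|\psi|\le1$ is
Lipschitz, and $C_n$ counts the corners, or the occurrences of any fixed local pattern,
inside $A_{1,n}$.

\begin{proof}
If $0\le M\le M'\le1$, the determinantal measure with kernel $M'$ stochastically
dominates the one with kernel $M$ \cite{BBL}. The functions
$\delta_n\sum_{x\in A_{1,n}}c_x\pm F_n$ are increasing. So for kernels $0<M<1$ on
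$A_{1,n}$, the derivative of $\omega_M(F_n)$ in a direction $T\ge0$ is at most
$\delta_n\operatorname{tr}T$ in absolute value. By linearity and continuity,
$$
|\omega_{M'}(F_n)-\omega_M(F_n)|\le\delta_n\|M'-M\|_1\qquad(0\le M,M'\le1).
$$
Since $\|\Pi_{n,f}-\Pi\|_1$ is bounded, any subsequential shadow of $F_n$ is a
constant $b$.

We have $P\ll\bar P\ll\bar Q$, and both $P_n$ and $\bar Q_n$ are regular. So $P_n$ is
approximated in total variation by $\Phi(Z_n)\bar Q_n$. We may take for $\Phi$ a finite
sum of products $\Phi_1\cdots\Phi_k$ of cylinder functions of the separate intervals.
The integral of $(F_n-b)G$ against each such term is $\E[(F_n-b)\Phi_1]\cdot O(1)$,
which tends to zero. Hence $\E_n[(F_n-b)G]\to0$ uniformly in $G$, including $G=1$.
\end{proof}

\end{document}
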